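# Martingale-Free Proof of Convergence for an IPA Stochastic Approximation Algorithm for the GI/G/1 Queue

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fu (1990) studied a projected stochastic approximation algorithm that tunes a service time parameter of the GI/G/1 queue from one busy period per step, using infinitesimal perturbation analysis (IPA). We give a short, self-contained proof of his convergence (w.p.1) theorem. It uses no martingale theorem, maximal inequality, or limiting differential equation: after squaring, the increments of the optimality gap are bounded above by a series with finite expectation. As in the original, the objective is strictly convex, the IPA estimator is strongly consistent, the steps are square summable but not summable, and the number served in a busy period has a locally bounded fourth moment. The original proof also uses a nonrandom bound on the service time derivative. We need only a locally bounded fourth moment for this derivative, and we show by example that this condition cannot simply be omitted.

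**Key Words.** Stochastic approximation, perturbation analysis, single-server queues, almost sure convergence.

## 1. Introduction

IPA estimates the derivative of a steady-state performance measure from a single sample path, so a queue can be optimized while it runs. The basic problem of this kind is

$$\min_{\theta\in(a,b)} J(\theta)=\bar T(\theta)+C(\theta),$$

where $\theta$ is a service time parameter of a GI/G/1 queue, $\bar T$ is the mean steady-state system time, and $C$ is a known cost. Fu (Ref. 1) observed that one busy period yields an unbiased estimate $G_n$ of a positive multiple of $J'(\theta_n)$. His main result, Theorem 4.1, is the convergence w.p.1 of

$$\theta_{n+1}=\Pi(\theta_n-a_nG_n), \tag{1}$$

where $\Pi$ is the projection onto a compact interval containing the minimizer $\theta_*$. Many variants were later analyzed by L'Ecuyer and Glynn (Ref. 2).

For the passage to convergence w.p.1, Ref. 1 appeals to the general theory of Kushner and Clark (Ref. 3). The shortest alternative known to us is to note that $(\theta_n-\theta_*)^2$ is an almost supermartingale and to quote Robbins and Siegmund (Ref. 4). This hands the difficulty to the supermartingale convergence theorem. Other arguments (Refs. 5, 6) begin with the almost sure convergence of a centered noise series and then analyze individual paths.

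In this note, that step is replaced by squaring one inequality. Let $d_n=J(\theta_n)-J(\theta_*)$. The classical mean-square computation gives $\sum a_nEd_n<\infty$. An increment of $d_n$ has size $a_n$, which is not summable. An increment of $d_n^2$, however, has size $a_nd_n+a_n^2$, which is. The only limit theorem needed for the iteration is therefore monotone convergence.

The ingredients have precedents. The mean-square computation goes back to Robbins and Monro (Ref. 7). Passing to a higher power to obtain an integrable derivative is a known device for Barbălat's lemma (Refs. 8, 9). The deterministic counterpart of our last step is Proposition 2 of Alber, Iusem, and Solodov (Ref. 10), of which Ref. 6 gives a stochastic version. Bottou (Ref. 11) uses the series from one Lyapunov function to control the increments of a second, and concludes with the quasimartingale convergence theorem. We have not seen these ideas combined so as to remove martingale theory from the proof.

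One hypothesis needs comment. The printed theorem of Ref. 1 asks that service times be continuously differentiable in $\theta$, and its proof then bounds their derivatives by a nonrandom constant on compact intervals. Such a bound does not follow from differentiability, and Example 4.1 shows that the statement is false with differentiability alone. We prove the theorem under a fourth-moment bound on the derivatives. This covers every case reached by the original proof, and also exponential service times.

## 2. IPA over a Regenerative Cycle

Let $(A_j,\omega_j)$, $j\ge1$, be i.i.d. inputs whose law does not depend on $\theta$. Customer $j$ has service time $X_j(\theta)=X(\theta,\omega_j)$, and the next customer arrives $A_j$ time units after customer $j$. The queue is stable for $\theta\in(a,b)$. Primes on functions denote derivatives in $\theta$.

Suppose that customer 1 finds the system empty, and let $\eta=\eta(\theta)\ge1$ be the number served in the resulting busy period. The event $\{\eta\ge j\}$ is determined by the first $j-1$ inputs. The IPA derivative of the total system time in the busy period, and the estimator of Ref. 1, are

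$$Y'=\sum_{i=1}^{\eta}\sum_{j=1}^{i}X_j'(\theta),\qquad \tilde g(\theta)=Y'+\eta\,C'(\theta).$$

The IPA estimator is *strongly consistent* at $\theta$ if $\bar T'(\theta)$ exists and, over i.i.d. busy periods $m=1,2,\dots$,

$$\frac{\sum_{m\le M}Y'_m}{\sum_{m\le M}\eta_m}\longrightarrow \bar T'(\theta)\quad\text{w.p.1 as } M\to\infty .$$

The following observation is Fu's.

**Lemma 2.1.** If $Y'$ and $\eta$ are integrable and the IPA estimator is strongly consistent at $\theta$, then $E\tilde g(\theta)=E\eta(\theta)\,J'(\theta)$.

**Proof.** By the strong law of large numbers, the ratio above tends to $EY'/E\eta$. Hence $EY'=E\eta\,\bar T'(\theta)$. Add $E\eta\,C'(\theta)$ to both sides. □

## 3. Optimization by the Projection Algorithm

Throughout, the step sizes are nonrandom and satisfy

$$a_n\ge0,\qquad \sum a_n=\infty,\qquad \sum a_n^2<\infty. \tag{2}$$

**Theorem 3.1.** Let $J$ be convex and differentiable on a compact interval $I$, with a unique minimizer $\theta_*$ in $I$. Let $\theta_1\in I$, and let $\theta_n$ follow (1), with $\Pi$ the projection onto $I$. Assume (2), and that for some function $m\ge1$ and some constant $\sigma$,

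$$E[G_n\mid\theta_n]=m(\theta_n)J'(\theta_n),\qquad E[G_n^2\mid\theta_n]\le\sigma^2 .$$

Then $\theta_n\to\theta_*$ w.p.1.

**Proof.** Put $d_n=J(\theta_n)-J(\theta_*)\ge0$. Convexity gives $(\theta_n-\theta_*)J'(\theta_n)\ge d_n$, so $E[(\theta_n-\theta_*)G_n]\ge Ed_n$. Projection does not increase the distance to a point of $I$. Therefore

$$E(\theta_{n+1}-\theta_*)^2\le E(\theta_n-\theta_*)^2-2a_nEd_n+\sigma^2a_n^2, \tag{3}$$

and summing over $n$ gives $\sum a_nEd_n<\infty$.

Since $J'$ is monotone, $L=\sup_I|J'|$ is finite, and $d_{n+1}\le d_n+La_n|G_n|$. Squaring,

$$d_{n+1}^2\le d_n^2+u_n,\qquad u_n=2La_nd_n|G_n|+L^2a_n^2G_n^2. \tag{4}$$

Because $E[\,|G_n|\mid\theta_n]\le\sigma$, we have

$$Eu_n\le 2L\sigma\,a_nEd_n+L^2\sigma^2a_n^2,$$

which is summable. Thus the nonnegative series $\sum a_nd_n$ and $\sum u_n$ have finite expectations, and so are finite w.p.1.

Fix a path on which both are finite. As $\sum a_n=\infty$, some subsequence of $d_n$ tends to 0. By (4), for every $n$,

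$$\limsup_{k\to\infty}d_k^2\le d_n^2+\sum_{k\ge n}u_k .$$

Letting $n\to\infty$ along that subsequence shows that $d_k\to0$. Every limit point of $\theta_k$ therefore minimizes $J$ on $I$, and so equals $\theta_*$. □

Note that the hypotheses condition only on the current iterate. The noise is not required to be a martingale difference sequence.

## 4. GI/G/1 Problem

We return to $J=\bar T+C$. As in Section 4 of Ref. 1, the cost $C$ is assumed throughout to be strictly convex and continuously differentiable. The algorithm is (1), where $G_n$ is the value of $\tilde g(\theta_n)$ computed from the $n$th busy period. That busy period is run at parameter $\theta_n$, with fresh inputs independent of the past.

It remains to bound the second moment of $\tilde g$. Write $\|\cdot\|_p$ for the $L^p$ norm.

**Lemma 4.1.** If $|C'(\theta)|\le K$, $\|X_j'(\theta)\|_4\le B$, and $\|\eta\|_4<\infty$, then

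$$\|\tilde g(\theta)\|_2\le(32B+K)\,\|\eta\|_4^2 .$$

**Proof.** Let $D_j=|X_j'(\theta)|$ and $S_n=D_1+\dots+D_n$. Then $|\tilde g|\le\eta S_\eta+K\eta$. By the Cauchy–Schwarz inequality and $\eta\ge1$, it suffices to show that

$$\|S_\eta\|_4\le32B\|\eta\|_4. \tag{5}$$

If $D_j\le B$, as in the proof in Ref. 1, then $S_\eta\le B\eta$ and we are done.

In general, (5) is a standard bound for stopped sums (see Ref. 12), and we include a proof. Let $N=\min(\eta,r)$ for an integer $r\ge1$. We have

$$S_j^4-S_{j-1}^4\le4D_jS_j^3\le16\,(D_jS_{j-1}^3+D_j^4),$$

and $D_j$ is independent of the pair $(S_{j-1},1_{\{N\ge j\}})$. Summing over $j\le N$ and taking expectations gives

$$ES_N^4\le16B\,E[NS_N^3]+16B^4EN .$$

Put $x=\|S_N\|_4<\infty$ and $y=B\|\eta\|_4$. Hölder's inequality yields $x^4\le16yx^3+16y^4$. So either $x\le y$ or $x^4\le32yx^3$, and in both cases $x\le32y$. Now let $r\to\infty$. □

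We can now prove Fu's theorem. The conditions are numbered as in Ref. 1. The moment bound in (v) takes the place of the pointwise bound used in the proof there.

**Theorem 4.1.** Assume (2) and, on $(a,b)$:

(i) the IPA estimator of $\bar T'$ is strongly consistent;

(ii) $C$ is strictly convex, continuously differentiable, and bounded near $b$, and $C\to\infty$ as $\theta\downarrow a$;

(iii) $\bar T$ is convex and bounded near $a$, $\bar T'$ is continuous, and $\bar T\to\infty$ as $\theta\uparrow b$;

(iv) $E\eta^l$ is finite and continuous in $\theta$ for $l=1,2,3,4$;

(v) $X_j$ is continuously differentiable in $\theta$ w.p.1, and $E|X_j'(\theta)|^4$ is bounded on compact subintervals.

Then $J$ has a unique minimizer $\theta_*$. For every compact interval $I\subset(a,b)$ containing $\theta_*$ and every $\theta_1\in I$, the projection algorithm on $I$ satisfies $\theta_n\to\theta_*$ w.p.1.

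**Proof.** By (i)–(iii), $J$ is differentiable and strictly convex, and tends to $\infty$ at both ends of $(a,b)$. It therefore has exactly one minimizer.

On $I$, the quantities $|C'|$, $\|\eta\|_4$, and $\|X_j'\|_4$ are bounded, by (ii), (iv), and (v). Lemma 4.1 gives a constant $\sigma$ with $E\tilde g(\theta)^2\le\sigma^2$ on $I$. In particular, $Y'=\tilde g-\eta C'$ is integrable, and Lemma 2.1 gives $E\tilde g(\theta)=m(\theta)J'(\theta)$ with $m(\theta)=E\eta(\theta)\ge1$. The inputs of the $n$th busy period are independent of $\theta_n$, so Theorem 3.1 applies. □

The proof does not use the continuity of $\bar T'$, and from (iv) it uses only the local boundedness of $E\eta^4$. Condition (v) holds for every scale family $X_j=\theta Z_j$ with $EZ_j^4<\infty$. This includes exponential service times, whose derivatives have no nonrandom bound.

The next example is not part of the proof. It shows that the moment bound in (v) cannot be deleted. The mechanism, heavy-tailed noise combined with slowly decreasing steps, is well known (see Ref. 13).

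**Example 4.1.** Take Poisson arrivals of rate 1, $(a,b)=(0,1)$, and $C(\theta)=1/\theta$. Give each customer independent variables $Z_1,Z_2,Z_3,W$. The $Z_i$ are standard normal, and $W$ is symmetric with $P(|W|>t)=t^{-3/2}$ for $t\ge1$. Set

$$U=Z_1\cos W\theta+Z_2\sin W\theta,\qquad V=Z_2\cos W\theta-Z_1\sin W\theta,$$

$$X=\tfrac{\theta}{2}\,(U^2+Z_3^2).$$

Then $X$ is smooth in $\theta$, with $X'=X/\theta+\theta UVW$. For fixed $\theta$, the variables $U,V,Z_3$ are i.i.d. standard normal and independent of $W$. Hence the system is an M/M/1 queue with mean service time $\theta$. Conditions (ii)–(iv) hold, $\bar T=\theta/(1-\theta)$, and $\theta_*=1/2$.

Condition (i) also holds. The term $X/\theta$ produces the usual M/M/1 IPA estimator, which is strongly consistent (Ref. 14). The other term adds

$$\theta\sum_{j\le\eta}(\eta-j+1)\,U_jV_jW_j$$

to $Y'$. The $W_j$ are integrable, centered, and independent of the other variables in this sum. The sum is therefore integrable, by (5) with $D_j=|U_jV_j|$, and has mean zero. By the strong law, it does not change the limit of the estimator.

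Now let $I=[1/4,3/4]$ and $a_n=n^{-2/3}$. Let $H_n$ be the event that the first customer of the $n$th busy period has

$$U,V,Z_3\in[1,2],\qquad A_1>3,\qquad |W|>64/a_n .$$

Given the past, $H_n$ has probability $c/n$ for an absolute constant $c>0$. These events are thus independent, and infinitely many occur w.p.1 by the Borel–Cantelli lemma.

On $H_n$, we have $X\le3$, so $\eta=1$ and

$$|G_n|=\left|X/\theta_n+\theta_nUVW-\theta_n^{-2}\right|\ge|W|/4-15>1/a_n .$$

Hence $\theta_{n+1}$ is an endpoint of $I$. With probability one, $\theta_n$ does not converge to $\theta_*$.

## 5. Conclusions

Once the estimator is known to have mean $E\eta\,J'$ and a bounded second moment, Fu's theorem follows from two inequalities. Inequality (3) makes $\sum a_nd_n$ finite, and inequality (4) prevents $d_n$ from rising again after it has become small. The queue enters only through Lemmas 2.1 and 4.1. The same argument therefore applies to any other regenerative system with a convex objective and an estimator meeting the two conditions of Theorem 3.1. It does not cover updates after a fixed number of customers, whose estimates are biased. For those, see Ref. 2.

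## References

1. FU, M. C., *Convergence of a Stochastic Approximation Algorithm for the GI/G/1 Queue Using Infinitesimal Perturbation Analysis,* Journal of Optimization Theory and Applications, Vol. 65, pp. 149–160, 1990.
2. L'ECUYER, P., and GLYNN, P. W., *Stochastic Optimization by Simulation: Convergence Proofs for the GI/G/1 Queue in Steady-State,* Management Science, Vol. 40, pp. 1562–1578, 1994.
3. KUSHNER, H. J., and CLARK, D. S., *Stochastic Approximation Methods for Constrained and Unconstrained Systems,* Springer, New York, 1978.
4. ROBBINS, H., and SIEGMUND, D., *A Convergence Theorem for Nonnegative Almost Supermartingales and Some Applications,* Optimizing Methods in Statistics, Academic Press, New York, pp. 233–257, 1971.
5. LI, X., and MILZAREK, A., *A Unified Convergence Theorem for Stochastic Optimization Methods,* arXiv:2206.03907, 2022.
6. PISCHKE, N., *Weak Convergence of the Stochastic Proximal Point Method in Metric Spaces,* arXiv:2605.20805, 2026.
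7. ROBBINS, H., and MONRO, S., *A Stochastic Approximation Method,* Annals of Mathematical Statistics, Vol. 22, pp. 400–407, 1951.
8. TAO, G., *A Simple Alternative to the Barbălat Lemma,* IEEE Transactions on Automatic Control, Vol. 42, p. 698, 1997.
9. FARKAS, B., and WEGNER, S. A., *Variations on Barbălat's Lemma,* American Mathematical Monthly, Vol. 123, pp. 825–830, 2016.
10. ALBER, Y. I., IUSEM, A. N., and SOLODOV, M. V., *On the Projected Subgradient Method for Nonsmooth Convex Optimization in a Hilbert Space,* Mathematical Programming, Vol. 81, pp. 23–35, 1998.
11. BOTTOU, L., *Online Learning and Stochastic Approximations,* On-Line Learning in Neural Networks, Cambridge University Press, Cambridge, 1998.
12. GUT, A., *Stopped Random Walks: Limit Theorems and Applications,* Springer, New York, 1988.
13. NGUYEN, H. H., NGUYEN, Q., NGUYEN, A. D., and MAGULURI, S. T., *Almost Sure Convergence of Nonlinear Stochastic Approximation: An Interplay of Noise and Step Size,* arXiv:2602.10580, 2026.
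14. SURI, R., and ZAZANIS, M. A., *Perturbation Analysis Gives Strongly Consistent Sensitivity Estimates for the M/G/1 Queue,* Management Science, Vol. 34, pp. 39–64, 1988.
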